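# Enforceable Privacy Contracts: What a Fusion Center Can Buy in Crowdsensing without a Trusted App

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contract-based crowdsensing, a fusion center (FC) pays participatory users (PUs) to report data at agreed levels of differential privacy. The REAP mechanism of Zhang et al. relies on a trusted app to keep PUs at these levels. This paper asks which contracts can be enforced by payments alone, and answers the question exactly for continuous data when FC can make rare spot checks. We first show that a bounded positive function is the best expected nonnegative payment attainable under $\epsilon$-differential privacy, for some payment rule, if and only if its reciprocal is concave and nondecreasing in $e^{-\epsilon}$. We then characterize the enforceable contracts for every limit on fines. Without fines, level $\epsilon$ costs exactly $\theta\epsilon+\theta\epsilon^2/(e^\epsilon-1-\epsilon)$ from a PU with known privacy preference $\theta$, whereas the known price for binary data is exponential in $\epsilon$. With unknown preferences, all PUs can be served only above an explicit budget threshold, which stays bounded away from zero however large the fines are. Finally, without fines the optimal aggregation error for budget $B$ decays as $B^{-1/2}$ instead of REAP's $B^{-1}$. We find the leading constant and attain it with a single payment rule. All impossibility results hold whatever side information FC has.

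## I. Introduction

Crowdsensing systems average readings, such as speeds or exercise records, that PUs may not want to reveal. When FC is untrusted, each PU randomizes her reading before sending it, and FC must pay for the privacy that she gives up.

Zhang, He, Chen and Zhang [1] designed REAP for this setting. FC posts a menu of items $(\epsilon_i,p_i)$. A PU who signs item $i$ adds Laplace noise at level $\epsilon_i$ and receives $p_i$. Since she would gain by adding more noise than she promised, REAP puts the noise under the control of a trusted app that FC monitors [1, Sec. IV-D]. A PU who distrusts FC may well refuse such an app. This leads to our question: *which menus remain available without it, and at what cost?*

FC can make the payment depend on how well a report agrees with its other information. One challenge is that the PU may then replace Laplace noise by any randomizer at all. Another is that she may combine two deviations, signing an item meant for someone else and then changing its privacy level. The incentive compatibility constraints of [1] cover neither.

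We handle both with one observation. Every differentially private randomizer splits into two parts, and reweighting the parts moves its privacy level up or down. This gives the PU a family of deviations that no payment rule can remove. Conversely, under simple rules that we call *bets*, no other deviation does better.

This paper makes three contributions.

1. We characterize the possible tradeoffs between privacy level and payment (Theorem 3), and the enforceable contracts for finite and continuous types (Theorems 6 and 11).
2. We derive closed forms for the price of a privacy level under complete information (Theorem 7) and for the budget threshold under incomplete information (Theorem 9). REAP's optimal menu for finitely many types is never enforceable once there are two or more.
3. We determine the optimal aggregation accuracy for large budgets, including its constant (Theorem 10).

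Section II reviews earlier work and Section III gives the model. Section IV treats finitely many types and Section V a continuum. Section VI gives numerical examples, and Section VII concludes. Longer proofs are in the Appendix.

## II. Related Work

Ghosh and Roth [2] introduced the purchase of privacy at cost $\theta\epsilon$. REAP [1] and Fallah et al. [3] buy locally private data from users with unknown $\theta$, but assume that the agreed noise is applied to the true data. Ghosh et al. [4] treat unverifiable data with a trusted collector.

The closest works let the user choose her own randomizer, for binary data. Chen, Sheffet and Vadhan [5, Thm. 2.3] compute the best response to a prize for a correct bit. The function $R$ of Section IV-C already appears in their proof. Wang, Ying and Zhang [6] show that informative best responses are symmetric randomized responses, and Akbay et al. [7] add social learning to this model. For a publicly known cost $\theta\epsilon$ and nonnegative payments, the bound of [6, Thm. 1] shows that level $\epsilon$ costs at least $\theta(1+e^\epsilon)$. Our Lemma 5 extends the first-order argument of [6] to arbitrary randomizers and turns it into a global constraint. To our knowledge, neither the exact price for continuous data nor the set of enforceable menus was known.

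A second line of work optimizes the randomizer at a given privacy level. Kairouz, Oh and Viswanath [8] showed that randomizers with two likelihood values suffice, and our Lemmas 1 and 2 build on this structure. Nam, Park and Lee [9] and Ravi [10] refine it. Evenly covering families of sets, which our bets use, appear in [10]. These papers compute the tradeoff of a given problem, while Theorem 3 describes the set of all tradeoffs.

In economics, Whitmeyer and Zhang [11] pay an agent for unverifiable learning. Under their cost functions any choice of information can be induced. This fails when the cost is a privacy level (Lemma 4).

## III. System Model

We first describe the system and the PUs' choices. We then relate privacy levels to payments.

### A. System Overview

There are $n$ PUs, and FC wants the average of their readings. A reading $d\in[0,\gamma]$ has a known density $\nu$ that is bounded away from zero. A PU's privacy preference, or *type*, is one of $0<\theta_1<\dots<\theta_k$. The expected number of type-$i$ PUs is $\lambda_i>0$, so $\sum_i\lambda_i=n$.

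A PU sends one report $y$. FC also observes side information $z$, which she does not see. It may include other PUs' reports. The law of $(d,z)$ depends neither on her type nor on her actions.

A *payment rule* consists of a report space and a bounded measurable payment $w(y,z)\ge -L$. Here $L\in[0,\infty)$ is the largest fine that FC may impose, so $L=0$ means nonnegative payments. The workflow is as follows.

- FC posts a family of payment rules, called a *scheme*.
- Each PU declines and gets utility zero, or signs one rule and privately chooses a randomizer.
- She then senses $d$, reports $y$, and is paid $w(y,z)$.

Our necessary conditions and lower bounds hold for every law of $(d,z)$. Our constructions use *spot checks*, a standard device in information elicitation [12]. With an arbitrarily small probability $\rho>0$, independently of $d$, FC obtains $z=d$, for instance from a calibrated roadside sensor. Otherwise $z$ is blank. Section IV-E considers weaker side information.

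### B. Differentially Private Data Reporting

**Definition 1 (Privacy level).** A *randomizer* $Q$ is a Markov kernel that assigns a report distribution $Q_d$ to each $d$. It is $\xi$-differentially private ($\xi$-DP) if $Q_d\le e^\xi Q_{d'}$ as measures for all $d,d'$. Its *level* $\epsilon(Q)$ is the least such $\xi$.

For a payment rule, put $u(y,d)=L+\mathbb E[w(y,z)\mid d]\ge0$. The *gross payment* of $Q$ is
$$P(Q)=\mathbb E[u(y,d)],\qquad d\sim\nu,\ y\sim Q_d .$$
The actual expected payment is $P(Q)-L$. With spot checks, every bounded measurable $u\ge0$ comes from a rule: pay $u(y,z)/\rho-L$ after a check and $-L$ otherwise.

**Definition 2 (PUs' utility).** A type-$\theta$ PU who uses $Q$ has utility $P(Q)-L-\theta\epsilon(Q)$. A *best response* maximizes utility over all rules in the scheme, all randomizers, and declining.

The *floor* of $Q$ is the largest measure $M$ with $M\le Q_d$ for all $d$. It exists because any nonempty family of finite measures has a greatest lower bound. We write $f$ for its total mass.

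**Lemma 1 (Splitting).** *Let $Q$ be $\epsilon$-DP and not constant in $d$. There are randomizers $Q^+,Q^-$ and a number $\sigma\in(0,1)$ with $1-\sigma\le f$ such that*
$$Q^\xi=\frac{\sigma e^{\xi-\epsilon}Q^++(1-\sigma)Q^-}{\sigma e^{\xi-\epsilon}+1-\sigma}\tag{1}$$
*is $\xi$-DP for every $\xi\ge0$, and $Q^\epsilon=Q$.*

*Proof.* Each $e^{-\epsilon}Q_d$ lies below all $Q_{d'}$, so $M\le Q_d\le e^\epsilon M$. If $f=1$ or $f=e^{-\epsilon}$, then $Q$ is constant. Hence $e^{-\epsilon}<f<1$. Define
$$G_d=\frac{Q_d-M}{e^\epsilon-1},\qquad H_d=\frac{e^\epsilon M-Q_d}{e^\epsilon-1}.$$
These are nonnegative measures whose masses are positive and independent of $d$. They satisfy $G_d+H_d=M$ and $e^\epsilon G_d+H_d=Q_d$.

Let $Q^+$ and $Q^-$ be the normalizations of $G$ and $H$. Let $1-\sigma$ be the mass of $H_d$, which is at most $f$. The numerator of (1) is $e^\xi G_d+H_d$, which lies between $M$ and $e^\xi M$. The denominator does not depend on $d$, so $Q^\xi$ is $\xi$-DP. ∎

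### C. Privacy versus Payment

The *value curve* of a rule is $V(\xi)=\sup\{P(Q):Q\text{ is }\xi\text{-DP}\}$. Our basic rules award a prize when the reading lies in a set that the PU names.

**Definition 3 (Bet).** Let $\omega$ be a bounded probability density on $[0,\gamma]$. Let each report $y$ name a set $S_y$ of $\omega$-measure $\pi\in(0,1]$. Suppose that some report distribution $\mu$ satisfies $\mu\{y:d\in S_y\}=\pi$ for every $d$. The *bet* with *prize* $A>0$ and *share* $\pi$ is the rule with
$$u(y,d)=A\,\mathbf 1\{d\in S_y\}\,\omega(d)/\nu(d).$$

Bets exist for every share. Take $\omega$ and $\mu$ uniform, and let $S_y$ be the arc $[y,y+\pi\gamma)$ modulo $\gamma$.

**Lemma 2.** *A bet has value curve*
$$V(\xi)=A\sigma_\pi(\xi),\qquad \sigma_\pi(\xi)=\frac{\pi e^\xi}{1-\pi+\pi e^\xi},\tag{2}$$
*and this value is attained by*
$$Q_d(\mathrm dy)=\frac{1+(e^\xi-1)\mathbf 1\{d\in S_y\}}{1-\pi+\pi e^\xi}\,\mu(\mathrm dy).\tag{3}$$
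*If the report may also select among bets with a common $\omega$ and bounded prizes, the value curve is the supremum of their curves.*

The proof is in Appendix A. We use two properties of (2) repeatedly.

- The slope of $V$ is $A\sigma_\pi(1-\sigma_\pi)$. So $V$ is convex while $\sigma_\pi\le\frac12$ and concave afterwards.
- We have $1/V(\xi)=a+be^{-\xi}$, where $A=1/a$ and $\pi=a/(a+b)$. Every $a>0$ and $b\ge0$ occurs.

**Theorem 3.** *A bounded function $V:[0,\infty)\to(0,\infty)$ is the value curve of a payment rule if and only if $W(x)=1/V(\ln(1/x))$ is concave and nondecreasing on $(0,1]$. The rule can be chosen so that every $V(\xi)$ is attained.*

The proof is in Appendix B. Since $u$ is an arbitrary bounded nonnegative gain function, Theorem 3 also characterizes the privacy–utility curves of Bayesian decision problems on one locally private reading.

## IV. Incentive Mechanism Design: Enforcement by Payments

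We now determine which contracts a scheme can induce, and then what they cost.

### A. Contract Formulation

**Definition 4 (Enforceability).** A *contract* is a list $\{(\epsilon_i,p_i)\}_{i=1}^k$ with all $\epsilon_i>0$. It is *enforceable* if, under some scheme, each type $i$ has a best response with level $\epsilon_i$ and expected payment $p_i$. We write $P_i=p_i+L$.

As in [1], PUs break ties as FC recommends and announce which item they follow.

FC decodes a type-$i$ report by a function $g_i$ with $\mathbb E[g_i(y)\mid d]=d$ for all $d$, and averages the results. Let $v_i=\sup_d\operatorname{Var}(g_i(y)\mid d)$. By Chebyshev's inequality, the error of the average is at most
$$\alpha=\frac{1}{n\sqrt{1-\delta}}\sqrt{\textstyle\sum_i\lambda_iv_i}\tag{4}$$
with probability at least $\delta$. Laplace noise has $v_i=2\gamma^2/\epsilon_i^2$, and then (4) is the objective of [1].

**Problem 1.** Minimize $\alpha$ over schemes, best responses and decoders, subject to $\sum_i\lambda_ip_i\le B$.

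Under *complete information*, each type is offered its own scheme. Under *incomplete information*, all types face the same scheme. In neither case can FC keep REAP's noise.

**Lemma 4.** *Laplace noise of scale $\gamma/\epsilon$ is never a best response.*

*Proof.* This randomizer $Q$ has level $\epsilon$. On $[\gamma/4,3\gamma/4]$ its densities are bounded below, and their ratios are at most $e^{3\epsilon/4}$. Let $U$ report a uniform point of this interval. For small $r>0$, $Q'=(Q-rU)/(1-r)$ is then an $\epsilon$-DP randomizer. If $Q$ were a best response, we would have $P(Q')\le P(Q)$ and $P(U)\le P(Q)-\theta\epsilon$. This contradicts $P(Q)=(1-r)P(Q')+rP(U)$. ∎

The next lemma identifies the deviations that FC cannot prevent.

**Lemma 5.** *Suppose a best response of type $\theta$ has level $\epsilon>0$ and gross payment $P$. Then $P>\theta$, and its floor has mass $f\ge\theta/P$. For every $\xi\ge0$, some $\xi$-DP randomizer earns, under the same rule, a gross payment of at least*
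$$C(\xi)=\frac{P^2}{P-\theta+\theta e^{\epsilon-\xi}}.\tag{5}$$

*Proof.* Apply Lemma 1 and put $P^\pm=P(Q^\pm)\ge0$. With $\eta=e^{\xi-\epsilon}-1>-1$, equation (1) gives
$$P(Q^\xi)=P+\sigma(1-\sigma)(P^+-P^-)\frac{\eta}{1+\sigma\eta}.$$
Since $Q^\xi$ is $\xi$-DP, the function $P(Q^\xi)-\theta\xi$ is maximal at the interior point $\xi=\epsilon$. Differentiating there gives $\sigma(1-\sigma)(P^+-P^-)=\theta$. Therefore
$$P=P^-+\sigma(P^+-P^-)\ge\frac{\theta}{1-\sigma}.$$
This yields $P>\theta$ and $f\ge1-\sigma\ge\theta/P$.

Finally, $P(Q^\xi)=P+\theta\eta/(1+\sigma\eta)$ is nonincreasing in $\sigma$ for either sign of $\eta$. Replacing $\sigma$ by its upper bound $1-\theta/P$ gives (5). ∎

Let $C_i$ be the curve (5) for $(\theta_i,\epsilon_i,P_i)$. It satisfies $C_i(\epsilon_i)=P_i$ and $C_i'(\epsilon_i)=\theta_i$. Its reciprocal is $1/A_i+b_ie^{-\xi}$, where
$$A_i=\frac{P_i^2}{P_i-\theta_i},\qquad b_i=\frac{\theta_ie^{\epsilon_i}}{P_i^2}.\tag{6}$$
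So $C_i$ is itself the value curve of a bet with prize $A_i$, and for that bet $\sigma_\pi(\epsilon_i)=1-\theta_i/P_i$.

**Theorem 6.** *A contract is enforceable if and only if $p_i\ge\theta_i\epsilon_i$ and $P_i>\theta_i$ for all $i$, and*
$$P_i-\theta_i\epsilon_i\ \ge\ C_j(\xi)-\theta_i\xi\qquad\text{for all }i,j\text{ and all }\xi\ge0.\tag{7}$$

*Proof.* Suppose the contract is enforceable. Type $i$ may decline, which gives $p_i\ge\theta_i\epsilon_i$. Lemma 5 gives $P_i>\theta_i$. She may also sign the rule of type $j$ and use the deviation of Lemma 5, which gives (7).

Conversely, offer the $k$ bets with value curves $C_1,\dots,C_k$. By (7) and $p_i\ge\theta_i\epsilon_i$, no choice gives type $i$ more than $p_i-\theta_i\epsilon_i$. She obtains this utility from bet $i$ by using (3) at level $\epsilon_i$. ∎

The incentive compatibility constraints of [1] are the case $\xi=\epsilon_j$ of (7). The other values of $\xi$ are the deviations that the trusted app rules out.

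### B. Optimal Payment under Complete Information

**Theorem 7.** *For a PU of known type $\theta$, the item $(\epsilon,p)$ is enforceable if and only if*
$$p\ \ge\ \theta\epsilon+\max\Big\{0,\ \frac{\theta\epsilon^2}{e^\epsilon-1-\epsilon}-L\Big\}.\tag{8}$$

*Proof.* Apply Theorem 6 with $k=1$. At $\xi=0$, condition (7) reads $P^2\le(P-\theta\epsilon)(P+\theta(e^\epsilon-1))$. This is equivalent to
$$P\ \ge\ \theta\,\frac{\epsilon(e^\epsilon-1)}{e^\epsilon-1-\epsilon}=\theta\epsilon+\frac{\theta\epsilon^2}{e^\epsilon-1-\epsilon}.\tag{9}$$
Together with $p\ge\theta\epsilon$, this is (8).

Conversely, (9) implies $P>2\theta$, because
$$\epsilon(e^\epsilon-1)-2(e^\epsilon-1-\epsilon)=\sum_{j\ge3}(j-2)\frac{\epsilon^j}{j!}>0.$$
Thus $1-\theta/P>\frac12$, so $\epsilon$ lies in the concave part of $C$. As a stationary point, it maximizes $C(\xi)-\theta\xi$ on that part. On the convex part, if there is one, the maximum is at an endpoint. One endpoint belongs to the concave part, and the other is $\xi=0$, which (9) covers. ∎

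**Observation 1.** Without fines, the price tends to $2\theta$ as $\epsilon\to0$. For large $\epsilon$ it exceeds REAP's price $\theta\epsilon$ by an exponentially small amount. The exponential price in [6] is therefore an effect of the binary alphabet. Since $\epsilon^2/(e^\epsilon-1-\epsilon)<2$, a fine of $2\theta$ brings the price down to $\theta\epsilon$ at every level.

### C. Minimum Budget under Incomplete Information

**Lemma 8 (Monotonic Property).** *In an enforceable contract, $P_i>2\theta_i$, and each type strictly prefers its own item to every other item. For $i<j$, we have $p_i>p_j$, $A_i\ge A_j$, and*
$$\epsilon_i-\epsilon_j\ \ge\ \ln\frac{\theta_j}{\theta_i}+2\ln\frac{P_i}{P_j}.\tag{10}$$

*Proof.* Each item satisfies (9), so $P_i>2\theta_i$.

Suppose type $i$ is indifferent to item $j\ne i$. Then by (7), $C_j(\xi)-\theta_i\xi$ is maximal at $\epsilon_j>0$. Its derivative there is $\theta_j-\theta_i\ne0$, a contradiction. For $i<j$, adding the two strict preferences gives $\epsilon_i>\epsilon_j$. Then $p_i-p_j>\theta_i(\epsilon_i-\epsilon_j)>0$.

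Next, (7) gives $C_j(\epsilon_i)\le C_i(\epsilon_i)$ and $C_i(\epsilon_j)\le C_j(\epsilon_j)$. So the affine function
$$(1/A_i-1/A_j)+(b_i-b_j)x$$
is nonpositive at $x=e^{-\epsilon_i}$ and nonnegative at the larger point $x=e^{-\epsilon_j}$. Hence its slope is nonnegative, which is (10). Its value at $0$ is nonpositive, which is $A_i\ge A_j$. ∎

REAP's optimal menu under incomplete information makes type $i$ indifferent to item $i+1$. For $k\ge2$, it is therefore not enforceable for any budget or any fine, even with other noise distributions.

To state what FC can afford instead, define
$$R(A,\theta)=\frac A2\Big(1+\sqrt{1-4\theta/A}\Big),\qquad T=\max\{L,2\theta_k\},\qquad A^*=\frac{T^2}{T-\theta_k}.$$
Here $A^*\ge4\theta_k$, and $R(A,\theta)$ is the larger root $P$ of $P^2=A(P-\theta)$.

**Theorem 9.** *An enforceable contract with $\sum_i\lambda_ip_i\le B$ exists if and only if*
$$B>B_L:=\sum_i\lambda_i\big(R(A^*,\theta_i)-L\big).$$
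*In that case a single bet suffices. The threshold $B_L$ is nonincreasing in $L$, with*
$$B_0=2\theta_k\sum_i\lambda_i\Big(1+\sqrt{1-\theta_i/\theta_k}\Big),\qquad \lim_{L\to\infty}B_L=\sum_i\lambda_i(\theta_k-\theta_i).$$

The proof is in Appendix C.

**Observation 2.** Suppose $L\ge2\theta_k$. If only the types are hidden, any positive budget serves all PUs [1]. If only the noise is hidden, the same holds by Theorem 7. If both are hidden, FC must pay more than $\sum_i\lambda_i(\theta_k-\theta_i)$, however little information it wants.

### D. Optimal Aggregation Accuracy

Let $L=0$. Let $\alpha_I(B)$ and $\alpha_C(B)$ be the infima in Problem 1 under incomplete and complete information, with value $\infty$ when the problem is infeasible. Put
$$K=\frac{\gamma}{2\sqrt{1-\delta}},\qquad \theta_I=\frac1n\sum_i\lambda_i\theta_i,\qquad \theta_C=\Big(\frac1n\sum_i\lambda_i\sqrt{\theta_i}\Big)^2 .$$

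**Theorem 10.** *The value $\alpha_I(B)$ is finite if and only if $B>B_0$. For every $B>0$,*
$$\alpha_I(B)\ge K\sqrt{\theta_I/B},\qquad \alpha_C(B)\ge K\sqrt{\theta_C/B}.$$
*As $B\to\infty$ with the other parameters fixed, both bounds are attained up to a factor $1+o(1)$. Under incomplete information, one bet with prize $B/n$ achieves this.*

The proof is in Appendix D. The slower rate comes from Lemma 5: with probability at least $\theta/p$, a PU who is paid $p$ draws her report from a distribution that ignores her reading.

**Observation 3.** With the trusted app, REAP's error is proportional to $1/B$. Without it, the best error is of order $1/\sqrt B$, and offering several rules brings no first-order gain. The ratio $\alpha_I/\alpha_C$, which [1] examines numerically in its own model, here tends to $\sqrt{\theta_I/\theta_C}$.

### E. Discussions on Practical Implementation

FC may never be sure of any reading. Suppose that $z=d$ with probability $\rho$, that $z$ is otherwise an independent draw from $\nu$, and that FC cannot tell which case occurred. For a bet, pay $u(y,z)/\rho-L$. The expected gross payment given $(y,d)$ becomes
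$$u(y,d)+A\pi(1-\rho)/\rho .$$
The added term is constant, so the best responses to a single bet are preserved.

At the optimum of Theorem 7 with $L=0$, we have $A\pi=C(0)=P-\theta\epsilon$. The price is therefore at most $\theta\epsilon+\theta\epsilon^2/(\rho(e^\epsilon-1-\epsilon))$. In Appendix D the share $\pi$ tends to zero, so the added term is $o(A)$. The large-budget constants of Theorem 10 thus hold for every fixed $\rho>0$.

Our results concern one report from each PU, who is risk neutral and chooses her randomizer before sensing. We use the linear cost $\theta\epsilon$ at all levels, although [1] motivates it for small $\epsilon$. The threshold applies to contracts that, like REAP's, serve everyone. Below it, FC must survey fewer PUs or give up some types. We do not determine the exact optimum of Problem 1 at intermediate budgets.

## V. Generalization to the Continuous Case

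Let the types fill an interval $[\underline\theta,\overline\theta]$ with $0<\underline\theta<\overline\theta$. Consider a continuously differentiable contract $(\epsilon(\theta),p(\theta))$ with $\epsilon>0$, and put $P=p+L$. With a trusted app, incentive compatibility amounts to $p'=\theta\epsilon'$ and $\epsilon'\le0$ [1, Sec. V]. Without it, the level must fall at a definite rate.

**Theorem 11.** *The contract is enforceable if and only if the item of type $\overline\theta$ satisfies (8) and, for all $\theta$,*
$$p'=\theta\epsilon',\qquad P>2\theta,\qquad \epsilon'\le-\frac{P}{\theta(P-2\theta)}.\tag{11}$$

*Proof.* Let $b(\theta)=\theta e^{\epsilon}/P^2$. When $p'=\theta\epsilon'$, we have
$$(\ln b)'=1/\theta+\epsilon'(1-2\theta/P).$$
Given the first two conditions in (11), the third therefore says that $b$ is nonincreasing.

For necessity, apply Theorem 7 to the type $\overline\theta$ and Lemma 8 to each pair of types. This gives (8), $P>2\theta$ and the monotonicity of $b$. The first-order condition for choosing one's own item gives $p'=\theta\epsilon'$.

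For sufficiency, note that $x(\theta)=e^{-\epsilon(\theta)}$ has positive derivative and $(1/P)'=b\,x'$. So $1/P$, as a function of $x$, is increasing and concave with derivative $b$. Extend it to $(0,1]$ by its two end tangents, which are the lines given by (6). The extension has a positive limit at $0$. Theorem 3 then gives one rule whose value curve $V$ is attained and continuously differentiable, with
$$V(\epsilon(\theta))=P(\theta),\qquad V'(\epsilon(\theta))=\theta .$$

Let $\epsilon_0=\epsilon(\overline\theta)$. On $[\epsilon_0,\epsilon(\underline\theta)]$ the slope of $V$ decreases. Beyond this interval, $V$ is the curve (5) of type $\underline\theta$, which is concave there because $P>2\theta$. So $\epsilon(\theta)$ maximizes $V(\xi)-\theta\xi$ over $\xi\ge\epsilon_0$.

For $\xi<\epsilon_0$, $V$ is the curve (5) of type $\overline\theta$. The proof of Theorem 7 gives
$$V(\epsilon_0)-V(\xi)\ge\overline\theta(\epsilon_0-\xi)\ge\theta(\epsilon_0-\xi),$$
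so such a $\xi$ is no better than $\epsilon_0$. Finally, every type earns at least $p(\overline\theta)-\overline\theta\epsilon_0\ge0$, so none gains by declining. ∎

## VI. Numerical Studies

We evaluate the closed forms above.

### A. Price of a Privacy Level

Table I compares the three prices.

**Table I.** Price of level $\epsilon$ in units of $\theta$, for a known type and no fines.

| $\epsilon$ | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|
| Trusted app [1] | 0.50 | 1.00 | 2.00 | 5.00 |
| No app, continuous data (Theorem 7) | 2.18 | 2.39 | 2.91 | 5.18 |
| No app, binary data (lower bound from [6]) | 2.65 | 3.72 | 8.39 | 149.41 |

### B. Contract Feasibility

Table I of [1] takes $200$ PUs, preferences in $[5,15]$, and budgets up to $1000$. For equally spaced and equally likely types, $\sum_i\lambda_i(\theta_k-\theta_i)=1000$. So none of these budgets serves all PUs without the app, whatever the fine. Without fines, the threshold exceeds $6000$.

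Figure 2 of [1] takes $300$ PUs, types $1,2,3$, and $B=1000$. With $100$ PUs of each type, $B_0\approx2636$, and $B_L=B_0-300L$ for $L\le6$. The budget suffices only when $L$ exceeds about $5.45$, while the average payment is at most $3.33$.

## VII. Conclusion

We characterized the privacy contracts that payments alone can enforce, and showed that bets implement all of them. When preferences are known, the trusted app saves less than $2\theta$ per PU on the price of a privacy level. When they are unknown, removing it creates a budget threshold that fines cannot eliminate. Without fines, it also slows the decay of the aggregation error from $1/B$ to $1/\sqrt B$.

## Appendix

### A. Proof of Lemma 2

Allow the prize $A_y$ and the share $\pi_y$ to depend on the report. In this proof, expectations are over $d\sim\omega$ and $y\sim Q_d$. Then $P(Q)=\mathbb E[A_y\mathbf 1\{d\in S_y\}]$.

Let $Q$ be $\xi$-DP, and put $\phi(y)=A_y/(1-\pi_y+\pi_ye^\xi)$. For all $d,d'$,
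$$\int\phi(y)\mathbf 1\{d\in S_y,\ d'\notin S_y\}\,Q_d(\mathrm dy)\le e^\xi\int\phi(y)\mathbf 1\{d\in S_y,\ d'\notin S_y\}\,Q_{d'}(\mathrm dy).$$
Integrating over independent $d,d'\sim\omega$ gives
$$\mathbb E\big[\phi(y)(1-\pi_y)\mathbf 1\{d\in S_y\}\big]\le\mathbb E\big[\phi(y)\pi_ye^\xi\mathbf 1\{d\notin S_y\}\big].$$
Add $\mathbb E[\phi(y)\pi_ye^\xi\mathbf 1\{d\in S_y\}]$ to both sides. This yields $P(Q)\le\mathbb E[A_y\sigma_{\pi_y}(\xi)]$, which proves both upper bounds.

Since $\mu\{y:d\in S_y\}=\pi$, formula (3) defines a $\xi$-DP randomizer. For every $d$, it gives $d\in S_y$ with probability $\sigma_\pi(\xi)$. So the curve of each bet is attained. ∎

### B. Proof of Theorem 3

*Necessity.* $V$ is nondecreasing in $\xi$, so $W$ is nondecreasing in $x$. Fix $\epsilon\ge0$ and an $\epsilon$-DP randomizer $Q$ with $P(Q)>0$. We find a concave function $\phi\ge W$ with $\phi(e^{-\epsilon})\le1/P(Q)$. Then $W$ is the pointwise infimum of these functions, and hence concave.

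If $P(Q)\le V(0)$, take the constant $\phi=1/V(0)$.

Otherwise $Q$ is not constant, and Lemma 1 applies. Now $P(Q^\xi)$ is an average of $P^+=P(Q^+)$ and $P^-=P(Q^-)$, in which the weight of $P^+$ increases with $\xi$. Since $P(Q^0)\le V(0)<P(Q^\epsilon)$, we have $P^+>P^-\ge0$. With $c=(1-\sigma)e^\epsilon/\sigma$ and $x=e^{-\xi}$, take
$$\phi(x)=\frac1{P(Q^\xi)}=\frac{1+cx}{P^++cxP^-}.$$
Then $\phi\ge W$ because $Q^\xi$ is $\xi$-DP, and $\phi(e^{-\epsilon})=1/P(Q)$. The derivative $\phi'(x)=c(P^+-P^-)/(P^++cxP^-)^2$ is nonincreasing, so $\phi$ is concave.

*Sufficiency.* A concave nondecreasing $W$ is continuous on $(0,1]$. At each $x_0\in(0,1]$ it has a finite left derivative $b(x_0)\ge0$. The line $a(x_0)+b(x_0)x$ through $(x_0,W(x_0))$ lies above $W$. Letting $x\to0$ gives $a(x_0)\ge1/\sup V>0$.

Each such line corresponds to an arc bet with prize at most $\sup V$. Let the report name $x_0$ and an arc of that bet. This rule is bounded, and it is measurable because $b$ is monotone. By Lemma 2, the reciprocal of its value curve is the infimum of the lines, which is $W$. The value at $\xi$ is attained in the bet with $x_0=e^{-\xi}$. ∎

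### C. Proof of Theorem 9

*Lower bound.* In an enforceable contract, $P_k>2\theta_k$ by Lemma 8. Also $P_k\ge L+\theta_k\epsilon_k>L$. Thus $P_k>T$. The function $P^2/(P-\theta_k)$ is strictly increasing for $P\ge2\theta_k$, so $A_k>A^*$. By Lemma 8, $A_i>A^*$ for every $i$.

By (6), $P_i$ is a root of $P^2=A_i(P-\theta_i)$. It is the larger root, since $P_i/A_i=1-\theta_i/P_i>\frac12$. As $R$ is strictly increasing in $A$,
$$P_i=R(A_i,\theta_i)>R(A^*,\theta_i).$$
Summing gives $\sum_i\lambda_ip_i>B_L$.

*Construction.* Offer any bet with share $\pi=1-\theta_k/T\ge\frac12$ and prize $A>A^*$. Note that $A^*\pi=T$ and $A^*\pi(1-\pi)=\theta_k$. The slope $A\sigma_\pi(1-\sigma_\pi)$ therefore decreases strictly from a value above $\theta_k$ to $0$.

Each type thus has a unique optimal level $\epsilon_i>0$, at which the slope is $\theta_i$. Its gross payment $P_i=A\sigma_\pi(\epsilon_i)$ satisfies $P_i(1-P_i/A)=\theta_i$ and $P_i>A/2$. Hence $P_i=R(A,\theta_i)$. Its utility is at least $A\pi-L>0$, so it participates. As $A\downarrow A^*$, the total payment tends to $B_L$.

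*Dependence on $L$.* For $L\le2\theta_k$ we have $A^*=4\theta_k$. This gives the formula for $B_0$, and $B_L=B_0-nL$. For $L\ge2\theta_k$ we have $R(A^*,\theta_k)=L$, so
$$R(A^*,\theta_i)-L=\int_{\theta_i}^{\theta_k}\frac{\mathrm d\theta}{\sqrt{1-4\theta/A^*}}.$$
As $L\to\infty$, $A^*$ increases to infinity and this integral decreases to $\theta_k-\theta_i$. ∎

### D. Proof of Theorem 10

We proceed in four steps.

*Step 1: lower bounds.* An unbiased decoder exists only if the randomizer is not constant. So every $\epsilon_i>0$, and Theorem 9 gives $\alpha_I(B)=\infty$ for $B\le B_0$.

Suppose $v_i<\infty$. Let $M$ be the floor of the randomizer of type $i$, with mass $f$, and let $c$ be the mean of $g_i$ under $M/f$. Then
$$\operatorname{Var}(g_i\mid d)\ge\int(g_i-d)^2\,\mathrm dM\ge f(c-d)^2 .$$
One of $d=0$ and $d=\gamma$ has $|c-d|\ge\gamma/2$. Lemma 5 therefore gives
$$v_i\ge\frac{\gamma^2\theta_i}{4p_i}.$$

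Under complete information, the Cauchy–Schwarz inequality gives $\sum_i\lambda_i\theta_i/p_i\ge n^2\theta_C/B$. Under incomplete information, both $\theta_i$ and $1/p_i$ increase with $i$, by Lemma 8. Chebyshev's sum inequality and then Cauchy–Schwarz give
$$\sum_i\frac{\lambda_i\theta_i}{p_i}\ge\theta_I\sum_i\frac{\lambda_i}{p_i}\ge\frac{n^2\theta_I}{B}.$$
Substituting into (4) proves both bounds.

*Step 2: a bet with an unbiased decoder.* Take a grid $0=t_0<\dots<t_m=\gamma$ that is symmetric about $\gamma/2$. It partitions $[0,\gamma]$ into cells $I_1,\dots,I_m$. Let $h$ be the largest cell length. Let $\omega$ spread mass $1/m$ uniformly over each cell. For $d\in I_j$, define $r(d)\in[-1,1]$ by
$$d=\frac{t_{j-1}+t_j}2+r(d)\,\frac{t_j-t_{j-1}}2 .$$

A report is $y=(j,\tau,\beta,\beta')\in\{1,\dots,m\}\times[0,1]\times\{\pm1\}^2$, and $\mu$ is uniform. With $\operatorname{sgn}0=1$, put
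$$S_y=\{d\in I_j:|r(d)|>\tau,\ \operatorname{sgn}r(d)=\beta\}\cup\{d\in I_j:|r(d)|\le\tau,\ \operatorname{sgn}r(d)=\beta'\}.$$
Each $S_y$ has half the length of its cell, and each $d$ is covered with probability $1/(2m)$. So this is a bet with share $\pi=1/(2m)$.

Let $N(y)=t_j-\gamma/2$ if $\beta=1$, and $N(y)=t_{j-1}-\gamma/2$ otherwise. By symmetry, $\mathbb E_\mu N=0$.

Now condition $\mu$ on $d\in S_y$. Then $j$ is the cell of $d$, and $\tau$ is still uniform. The sign $\beta$ equals $\operatorname{sgn}r(d)$ if $\tau<|r(d)|$, and is uniform otherwise. Hence $\beta$ has mean $r(d)$. So $N$ has conditional mean $d-\gamma/2$ and conditional variance at most $h^2/4$.

At level $\epsilon>0$, the randomizer (3) equals $f\mu+(1-f)\mu(\cdot\mid d\in S_y)$, where
$$f=\frac{1-\sigma_\pi(\epsilon)}{1-\pi}<1 .$$
Thus $g=\gamma/2+N/(1-f)$ is unbiased. Computing its second moment and using $|d-\gamma/2|\le\gamma/2$ gives
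$$\operatorname{Var}(g\mid d)\le\frac{\gamma^2f+h^2}{4(1-f)}+\frac{f\,\mathbb E_\mu N^2}{(1-f)^2}.\tag{12}$$
For $m=1$, the decoded value is the two-point mechanism of Duchi, Jordan and Wainwright [13].

*Step 3: budgets above the threshold.* For $m=1$ the share is $\frac12$, which is the share used in Appendix C when $L=0$. That construction and (12) show that $\alpha_I(B)<\infty$ for every $B>B_0$.

*Step 4: large budgets.* Let the prize $A$ tend to infinity. Take $m=\lceil A^{3/4}\rceil$ and $q=A^{1/8}$, and use the grid
$$t_j=\frac\gamma2\big(1+\operatorname{sgn}(\zeta_j)|\zeta_j|^q\big),\qquad \zeta_j=\frac{2j}m-1 .$$
Then $h\le\gamma q/m$, so $h^2=o(1/A)$. The function $|\zeta|^{2q}$ is $2q$-Lipschitz on $[-1,1]$ and has average $1/(2q+1)$. Hence
$$\mathbb E_\mu N^2\le\frac{\gamma^2}4\Big(\frac1{2q+1}+\frac{4q}m\Big)\to0 .$$

For large $A$, the initial slope $A\pi(1-\pi)$ of the value curve exceeds $\theta_k$. The slope first rises and then falls to zero, so it crosses each $\theta_i$ exactly once, in the concave part. This crossing is the best response of type $i$. It has positive utility, and
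$$p_i=R(A,\theta_i)\le A,\qquad f_i=\frac{\theta_i}{p_i(1-\pi)}=(1+o(1))\frac{\theta_i}A .$$
By (12), $v_i\le(1+o(1))\gamma^2\theta_i/(4A)$.

Under incomplete information, offer this bet with $A=B/n$ to everyone. Under complete information, offer type $i$ the bet with prize $B\sqrt{\theta_i}/\sum_j\lambda_j\sqrt{\theta_j}$. Both choices respect the budget. Substituting into (4) matches the two lower bounds up to a factor $1+o(1)$. ∎
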